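# SHORT PROOFS OF THE MASS SHIFTING EFFECTS OF NEGATIVE KERNEL MASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $C^4$ density with bounded support. Sturgeon (1996) described two effects of symmetrically appending negative mass to a symmetric nonnegative kernel, and both are given short proofs. First, for every $n$, the expected estimate falls at points whose kernel window lies in $\{f''>0\}$ and rises at points whose window lies in $\{f''<0\}$. Second, for rectangular kernels, the mean adapted kernel at such a point $X$ tilts toward increasing $|f'|$. This requires that $f'\ne0$ near $X$ and that the outer and inner averages of $f$ differ by a nearly constant amount. Where $f''>0$, it also requires large $n$ and an inner bandwidth with $h_1\to0$, $nh_1/\log n\to\infty$. The direction obtained is the one that Sturgeon's argument yields. Its description as the direction of decreasing $|f''|$ is correct when $f'(X)f'''(X)<0$, but is false in general.

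*Key words and phrases:* Higher order kernels, kernel adaptation, convexity, leave-one-out identity.

## 1. Introduction

A kernel $K$ and independent observations $X_1,\dots,X_n$ from a density $f$ give the estimator $\hat f(x)=n^{-1}\sum_iK(x,X_i)$. Its bias and its mean integrated squared error (MISE) can be lowered by letting $K$ take negative values, cf. Schucany and Sommers (1977) and Gasser and Müller (1979). Sturgeon (1996) studied how this happens, and his main results answer two questions. (1) Where does appended negative mass move the expected estimate? (2) How do the negative lobes of neighboring kernels reshape, on average, the kernel at a given observation?

Question (1) is the subject of his Proposition 3.1. The original proof treats rectangular kernels, approximates smooth kernels by step functions, and applies dominated convergence twice. In Sections 2 and 3 the full result, without smoothness or unimodality of the kernel, follows from the monotonicity of one function.

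Question (2) is the subject of his Proposition 4.5 and Corollary 4.1. The original proof tabulates multinomial coefficients, appeals to induction, and estimates differentiated geometric sums. In Section 4 these steps are replaced by one leave-one-out identity and one differentiation. The resulting formula for the slope is exact and holds for all bandwidths and all amounts of negative mass.

Three points about Section 4 should be stated at the outset.

- Sturgeon assumes that a certain difference of averages is approximately constant. Definition 4.2 makes this precise and includes the exactly constant case with which he computes.
- His Corollary 4.1 is false if "decreasing $|f''|$" is read literally (Example 4.1). I prove the slope statement from which he derives it, and determine when the two agree.
- He computes MISE-optimal bandwidths from leading-order formulas. I verify his setting in that sense only. The slope results do not depend on optimality.

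The tools are classical. Monotonicity of symmetric averages is a standard route to the inequality of Fejér (1906). The weak form of Proposition 2.1 also follows from the crossing lemma of Ohlin (1969); see Szostok (2015) for such applications. The mean of $1/(N+1)$ for binomial $N$ is well known, cf. Chao and Strawderman (1972). The leave-one-out device is familiar from multiple testing, cf. Benjamini and Yekutieli (2001), and a similar ratio of counts appears in Barber and Candès (2015). None of these results, and none of Sturgeon's, is assumed below. I know of no later proof of his results.

## 2. Preliminaries

Throughout, $f$ is a density in $C^4(R)$ with bounded support, $0<h_1<h$, $h_2=h-h_1$ and $U>0$. The notation is mostly Sturgeon's.

**DEFINITION 2.1.** Let $h_1[x]$ and $h[x]$ be the open intervals with center $x$ and lengths $h_1$ and $h$, and let $h_2[x]=h[x]\setminus h_1[x]$. Put
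$$CU(h)=\{x:f''>0\text{ on }h[x]\},\qquad CD(h)=\{x:f''<0\text{ on }h[x]\},$$
and $C_h=CU(h)\cup CD(h)$.

Every $x$ with $f''(x)\ne0$ belongs to $C_h$ once $h$ is small.

**DEFINITION 2.2.** For $j=1,2$, let $L_j$ be any even probability density vanishing outside $h_j[0]$. Put $\bar f_j=L_j*f$ and $\delta=\bar f_2-\bar f_1$. The kernels
$$K_c(x,X)=L_1(x-X),\qquad K_{cw}(x,X)=(1+U)L_1(x-X)-UL_2(x-X)$$
give estimators $\hat f_c$ and $\hat f_{cw}$. In the *rectangular case* each $L_j$ is uniform on $h_j[0]$, and the kernels are written $K_r$ and $K_w$.

**PROPOSITION 2.1.** *On $CU(h)$, $f<\bar f_1<\bar f_2$. On $CD(h)$, $f>\bar f_1>\bar f_2$.*

PROOF. Let $g(t)=\frac12[f(x+t)+f(x-t)]$, so that
$$g'(t)=\frac12\int_{x-t}^{x+t}f''(y)\,dy.\tag{2.1}$$
If $T_j$ has density $L_j$, then $\bar f_j(x)=Eg(|T_j|)$ by symmetry. Almost surely, $0<|T_1|<h_1/2<|T_2|<h/2$. For $x\in CU(h)$, $g$ is strictly increasing on $[0,h/2]$, so
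$$f(x)=g(0)<\bar f_1(x)<g(h_1/2)<\bar f_2(x).$$
For $x\in CD(h)$, $g$ is strictly decreasing and the inequalities reverse. □

**COROLLARY 2.1.** *In the rectangular case, if $x\in CU(h)$ and $\kappa=\inf_{h_1[x]}f''$, then $\delta(x)\ge\kappa h_1^2/12$.*

PROOF. By (2.1), $g'(t)\ge\kappa t$ on $[0,h_1/2]$. Hence
$$\delta(x)\ge E\{g(h_1/2)-g(|T_1|)\}\ge\frac\kappa2\Big(\frac{h_1^2}4-\frac{h_1^2}{12}\Big).\qquad□$$

## 3. Shift of expected mass for general symmetric kernels

**PROPOSITION 3.1.** *For every $U>0$ and $n\ge1$,*
$$E\hat f_{cw}(x)=\begin{cases}E\hat f_c(x)+UD(x)&\text{on }CD(h),\\ E\hat f_c(x)-UD(x)&\text{on }CU(h),\end{cases}$$
*where $D=|\delta|$ is positive on $C_h$ and depends on neither $n$ nor $U$. Moreover, $E\hat f_c<f$ on $CD(h)$ and $E\hat f_c>f$ on $CU(h)$.*

PROOF. We have $E\hat f_c=\bar f_1$ and $E\hat f_{cw}=\bar f_1-U\delta$. Proposition 2.1 gives all the signs. □

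Since $\int\delta=0$, total expected mass is unchanged: it is removed from $CU(h)$ and added to $CD(h)$. This contains Sturgeon's Propositions 2.2 and 3.1. The argument uses only $f\in C^2$.

## 4. Mean asymmetry in the rectangular case

From now on the kernels are rectangular and $n\ge2$. Fix an observation $X$, and call the others $Y_1,\dots,Y_{n-1}$. Primes denote derivatives in $x$.

**DEFINITION 4.1.** (Sturgeon) For $x\in h_1[X]$, let $N_j$ count the $Y_i$ in $h_j[x]$. The $N_1+1$ kernels that are positive at $x$ share equally the $N_2$ negative contributions there. The mean adapted kernel is therefore
$$\bar K_v(x,X)=\frac{1+U}{h_1}-\frac U{h_2}\,E\Big\{\frac{N_2}{N_1+1}\Big\}.$$

The count $N_1$ is binomial with parameters $n-1$ and $p=h_1\bar f_1(x)$. If $X\in C_h$, then $f$ does not vanish identically near $X$, so $\bar f_1>0$ on $h_1[X]$.

**PROPOSITION 4.1.** *At every $x\in h_1[X]$ with $\bar f_1(x)>0$,*
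$$\bar K_v=\frac1{h_1}\Big[1+U-U\,\frac{\bar f_2}{\bar f_1}\Pr(N_1\ge1)\Big],\tag{4.1}$$
$$\frac{h_1\bar f_1^{\,2}}U\,\bar K_v'=(\delta\bar f_1'-\delta'\bar f_1)\Pr(N_1\ge1)-\bar f_1'\bar f_2\Pr(N_1=1).\tag{4.2}$$

PROOF. Let $M_i$ count the $Y_k$, $k\ne i$, that lie in $h_1[x]$. Then
$$\sum_i\frac{1\{Y_i\in h_2[x]\}}{M_i+1}=\frac{N_2}{N_1+1},\qquad \sum_i\frac{1\{Y_i\in h_1[x]\}}{M_i+1}=1\{N_1\ge1\}.$$
As $Y_i$ is independent of $M_i$, the means of the two sums are in the ratio $h_2\bar f_2:h_1\bar f_1$. This is (4.1). To get (4.2), differentiate, using $\bar f_2/\bar f_1=1+\delta/\bar f_1$ and
$$\frac d{dx}\{1-(1-p)^{n-1}\}=\frac{\bar f_1'}{\bar f_1}\Pr(N_1=1).\qquad□$$

Sturgeon works in a setting where (a) $K_w$ has order 4, (b) both bandwidths are optimal, (c) $K_w$ has smaller MISE than $K_r$, and (d) the positive part of $K_w$ is $(1+U)K_r$. Item (d) is built into Definition 2.2. With $\beta=h/h_1$, item (a) holds exactly when
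$$U=U^*=\frac1{\beta(\beta+1)}=\frac{h_1^2}{h(h+h_1)},$$
because $ET_1^2=h_1^2/12$ and $ET_2^2=(h^2+hh_1+h_1^2)/12$.

For (b), put $R_k=\int(f^{(k)})^2$. His leading-order risks for $K_r$ and $K_w$ are
$$\frac1{nh_1}+\frac{h_1^4R_2}{576},\qquad \frac\beta{nh}+\frac{h^8R_4}{1920^2\beta^4}.$$
They are minimized at $h_1^5=144/(nR_2)$ and, for given $\beta$, at $h^9=1920^2\beta^5/(8nR_4)$. The requirement $h=\beta h_1$ then reads
$$h_1=\Big(\frac{144}{nR_2}\Big)^{1/5},\qquad h=h_0=\Big(\frac{3200R_2}{R_4}\Big)^{1/4}.\tag{4.3}$$
Thus the outer bandwidth does not shrink in this setting, and I do not claim that $h_0$ minimizes the exact MISE. Item (c) does hold for the exact MISE.

**PROPOSITION 4.2.** *Let $h$ and $C>0$ be fixed, $h_1=Cn^{-1/5}$ and $U=U^*$. Then $\mathrm{MISE}(K_w)<\mathrm{MISE}(K_r)$ for all large $n$.*

PROOF. The integrated variance is $n^{-1}\{\int K^2-\int(E\hat f)^2\}$. Since $U\to0$, it equals $(1+o(1))/(nh_1)$ for both kernels. The biases are $\bar f_1-f$ and $\bar f_1-f-U\delta$. Divided by $h_1^2$, they converge uniformly, on a common bounded support, to
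$$b_r=f''/24,\qquad b_w=f''/24-(\bar f_h-f)/h^2,$$
where $\bar f_h(x)$ is the average of $f$ over $h[x]$. The Fourier transform of $b_w$ at $t\neq0$ is that of $b_r$ multiplied by
$$1-6(u-\sin u)/u^3\in(0,1),\qquad u=ht/2.$$
By Plancherel's theorem,
$$n^{4/5}\{\mathrm{MISE}(K_r)-\mathrm{MISE}(K_w)\}\to C^4\int(b_r^2-b_w^2)>0.\qquad□$$

The slope of $\bar K_v$ is considered next. Sturgeon's hypothesis that $\delta$ is approximately constant takes the following form.

**DEFINITION 4.2.** Let $X\in C_h$ and $0\le\varepsilon<1$. Call $\delta$ *nearly constant*, with tolerance $\varepsilon$, if at each $x\in h_1[X]$
$$\delta(x)/\delta(X)\ge1-\varepsilon\quad\text{and}\quad\delta'\bar f_1=\lambda\,\delta\bar f_1'\ \text{ for some }\lambda=\lambda(x)\le\varepsilon.$$

A constant $\delta$ qualifies with $\varepsilon=\lambda=0$. In general, $\lambda$ is the ratio of the logarithmic derivatives of $|\delta|$ and $\bar f_1$.

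**PROPOSITION 4.3.** *Let $\delta$ be nearly constant with tolerance $\varepsilon$.*

(i) *If $X\in CD(h)$, then $\operatorname{sgn}\bar K_v'=-\operatorname{sgn}\bar f_1'$ on $h_1[X]$, for all $n\ge2$, $U>0$ and $h_1<h$.*

(ii) *Fix $\varepsilon$ and $X$, with $f(X)>0$. Let $U,h_1,h$ depend on $n$ in any way such that $X\in CU(h)$, $h_1\to0$ and $nh_1/\log n\to\infty$. Then $\operatorname{sgn}\bar K_v'=\operatorname{sgn}\bar f_1'$ on $h_1[X]$ for all large $n$.*

PROOF. The right side of (4.2) is $\bar f_1'B$, where
$$B=(1-\lambda)\,\delta\,\Pr(N_1\ge1)-\bar f_2\Pr(N_1=1).$$
In case (i), $\delta(X)<0$ by Proposition 2.1. Hence $\delta<0$ on $h_1[X]$, and $B<0$.

In case (ii), Corollary 2.1 at $X$ gives $(1-\lambda)\delta\ge(1-\varepsilon)^2\kappa h_1^2/12$, with $\kappa\to f''(X)>0$. Uniformly on $h_1[X]$ we have $p\sim h_1f(X)$, so
$$\Pr(N_1\ge1)\to1,\qquad \Pr(N_1=1)\le ne^{-(n-2)p}=o(n^{-2})=o(h_1^2).\tag{4.4}$$
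Since $\bar f_2\le\max f$, it follows that $B>0$ for large $n$. □

This is Sturgeon's Proposition 4.5, freed from the optimality conditions. Almost every observation satisfies $f(X)>0$. His proof also produces $\bar f_1'$, whose sign he identifies with that of $f'$. The two signs agree whenever $f'$ has no zero in $h_1[x]$, since $\bar f_1'(x)$ is the average of $f'$ over that interval.

**COROLLARY 4.1.** *In either case of Proposition 4.3, with $n$ large in case* (ii), *suppose that $f'$ has no zero in $(X-h_1,X+h_1)$. Then $\bar K_v$ is strictly monotone on $h_1[X]$, and has more mass on the side of $X$ toward which $|f'|$ increases. This is the direction of decreasing $|f''|$ if $f'(X)f'''(X)<0$, and of increasing $|f''|$ if $f'(X)f'''(X)>0$.*

PROOF. By Proposition 4.3, $\bar K_v'$ has the sign of $f'(X)f''(X)$ throughout $h_1[X]$. At $X$, the derivatives of $|f'|$ and $|f''|$ have the signs of $f'f''$ and $f''f'''$, respectively. □

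The bandwidths (4.3) meet the growth conditions of Proposition 4.3, so the corollary applies in Sturgeon's setting (a)–(d). The tilt points toward a zero of $f''$ that is reached without crossing a zero of $f'$, which is the geometric conclusion of his proof. But $|f''|$ need not decrease in that direction.

**EXAMPLE 4.1.** Let $f(x)=c(1-x^2-\eta x^3)$ on $[0,1/2]$, with $c>0$ and $0<\eta\le1$. Take $X=1/4$ and $h<1/4$, and put
$$\Delta=\tfrac12(ET_2^2-ET_1^2)=h(h+h_1)/24.$$
For $x\in h_1[X]$ we have $g(t)=f(x)+t^2f''(x)/2$ on $[0,h/2]$. So $\delta=-c\Delta(2+6\eta x)$, which is as close to constant as desired when $\eta$ is small. All of $\delta$, $\delta'$ and $\bar f_1'$ are negative, and (4.2) gives $\bar K_v'>0$ for every $n\ge2$ and $U>0$. Mass moves to the right, where $|f''|$ is *larger*.

The example occurs with the bandwidths (4.3). Choose $x_0\notin[0,1/2]$ with $f(x_0)>0$, and a smooth $\varphi\not\equiv0$ with compact support and integral zero. Add $k^{-2}\varphi(k(x-x_0))$ to $f$. For large $k$ the result is a density that is unchanged on $[0,1/2]$. As $k\to\infty$, $R_2$ stays bounded and $R_4\to\infty$, so eventually $h_0<1/4$.

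The preceding results complete the treatment of Sturgeon's claims. Equation (4.2) also gives the direction of the tilt without near constancy.

**PROPOSITION 4.4.** *Fix $X$ with $f(X)>0$, and let $h_1\to0$ and $nh_1/\log n\to\infty$. Put $\rho=\bar f_h/f$ if $h$ is fixed, and $\rho=f''/f$ if $h\to0$. If $\rho'(X)\ne0$, then for all large $n$ and all $U>0$, $\bar K_v'$ has the sign of $-\rho'(X)$ throughout $h_1[X]$.*

PROOF. All limits below are uniform on $h_1[X]$, and (4.4) holds. If $h$ is fixed, then $\delta$ and $\delta'$ tend to the values of $\bar f_h-f$ and its derivative at $X$. The right side of (4.2) therefore tends to $-f(X)^2\rho'(X)$.

If $h\to0$, then (2.1) gives $g'(t)=t(f''(X)+o(1))$ on $(0,h/2]$. Integrating from $|T_1|$ to $|T_2|$ and taking means gives $\delta/\Delta\to f''(X)$. The same argument applied to $f'$ gives $\delta'/\Delta\to f'''(X)$. Since $\Delta\ge h_1^2/12$, the right side of (4.2), divided by $\Delta$, tends to
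$$(f'f''-ff''')(X)=-f(X)^2\rho'(X).\qquad□$$

So, under these conditions with $h\to0$, mass moves toward decreasing relative curvature $f''/f$. When $f'(X)f''(X)\ne0$, the ratio $\lambda$ tends to $ff'''/(f'f'')$ at $X$. If this limit exceeds 1, the signs in Proposition 4.3 are reversed for large $n$. That happens, for instance, where $f=c(1+\cos x)$ and $0<X<\pi/2$. Near constancy is thus a real hypothesis that small bandwidths do not supply, and the threshold 1 for $\lambda$ cannot be raised.
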